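# Borrowing External Controls without a Minimum Signal Condition: The Exact Efficiency Bound and a Double Penalty Balancing Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

External controls (ECs) can sharpen the analysis of a randomized experiment (RE) when their bias is sparse in a known basis. Guarantees such as those for the double penalty integration estimator (DPIE) rest on consistent variable selection, and hence on every nonzero coefficient being large. We determine what is attainable without this condition. If up to $s$ coefficients may have arbitrary size, the smallest variance compatible with uniformly valid Wald inference is the worst oracle variance over models with order $s^2$ additional terms. The bound is exact to first order, has no logarithmic factor, and holds for every well-conditioned basis. We construct an estimator that attains it at Gaussian laws and stays valid under misspecification, fourth moments and exponentially many basis functions. The case $s=0$ recovers the oracle precision of the DPIE under weaker growth and signal conditions. We also give necessary and sufficient conditions for oracle efficiency and for a strict gain over the RE alone.

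## 1 INTRODUCTION

A small control arm limits the precision of a randomized experiment (RE). Control outcomes from other studies are often available, but they may differ systematically from those in the experiment. An analysis using such external controls (ECs) should shorten the confidence interval for the average treatment effect (ATE). It should also keep its coverage when some differences are too small to detect.

Borrowing controls goes back to Pocock (1976), and Zhu et al. (2026) review the field. Cheng, Wu and Yang (2023) add a bias function to a working analysis of covariance (ANCOVA) model and penalize the two parts separately. Following Fan and Peng (2004), they prove that this double penalty integration estimator (DPIE) is asymptotically normal with the variance of an oracle that knows the nonzero coefficients. With $K$ basis functions and $N$ subjects, they need $K^5/N\to0$ and active coefficients much larger than $(K/N)^{1/2}$.

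Zhang, Han and Zhang (2026) prove a model-robust oracle property for generalized linear models of fixed dimension, and Gao et al. (2023) select comparable subjects instead of coefficients. These results also rely on consistent selection, which does not give uniformly valid inference (Leeb and Pötscher, 2008). Dai et al. (2025) study borrowing with high-dimensional covariates, and arXiv:2612.21641 treats local departures from a structural bias model. Chang and Kuchibhotla (2026) obtain normality for unrestricted projection coefficients when $K\log^2N=o(N)$. In the present model, unrestricted estimation has the RE-only variance.

The closest theory concerns the debiased Lasso (Zhang and Zhang, 2014; Javanmard and Montanari, 2014; Bühlmann and van de Geer, 2015), which needs no signal condition. Janková and van de Geer (2018) show that its usual variance is efficient when the relevant column of the precision matrix is sparse. Van de Geer (2019) shows that a smaller variance is possible otherwise, and proves efficiency in special cases; see also Bellec and Zhang (2022). Armstrong, Kolesár and Kwon (2020) treat convex restrictions. For sums of sparse normal means, a change of rate at $s^2\asymp K$ is known (Cai and Low, 2004; Collier, Comminges and Tsybakov, 2017). To our knowledge, the exact efficiency bound under a sparsity restriction has not been found for general designs.

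Our contributions are as follows.

1. We propose a double penalty balancing estimator (DPBE) that is uniformly asymptotically normal without a minimum signal condition. If at most $k$ coefficients are nonzero, the condition $K^5/N\to0$ becomes $k\log(NK)=o(N^{1/4})$, under the same moments. Correct specification and light tails relax it to $o(N^{1/2})$.
2. We identify the exact efficiency bound. Allowing $s$ coefficients of arbitrary size costs as much as estimating the least favorable set of order $s^2$ additional coefficients.
3. We characterize when oracle efficiency survives and when ECs give a strict gain. The second criterion corrects the unconditional strict inequality in Theorem 4 of Cheng et al. (2023).

Section 2 sets up the problem. Section 3 presents the estimator and the theorems, Section 4 works out two examples, and Section 5 discusses limitations. Proofs are in the Supplementary Material.

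## 2 PROBLEM SETUP

We observe $N$ independent copies of $(W,Y)$, where $W=(S,A,X)$. Here $S=1$ indicates the RE, $S=0$ indicates an EC, $A$ is the binary treatment, and $X$ holds the covariates. The outcome is $Y=Y(A)$, and the ATE is $\tau=E\{Y(1)-Y(0)\mid S=1\}$. Write $\pi=P(S=1)$ and $\rho=P(A=1\mid S=1)$.

Let $p_\mu(X)$ be the ANCOVA basis, including the intercept, and let $p_b(X)$ be the basis for the bias function. Put
$$p=\{A,\ p_\mu(X)^{\rm T},\ (1-S)p_b(X)^{\rm T}\}^{\rm T}\in\mathbb R^K .$$
Let $\theta_*=(\theta_{*1},\beta_*^{\rm T},\delta_*^{\rm T})^{\rm T}$ minimize $E(Y-p^{\rm T}\theta)^2$, and define
$$\epsilon=Y-p^{\rm T}\theta_*,\qquad \Sigma=E(pp^{\rm T}),\qquad \Omega=E(\epsilon^2pp^{\rm T}),\qquad \mathcal I=\Sigma\Omega^{-1}\Sigma .$$
Thus $E(p\epsilon)=0$, but the working model may be wrong in both sources. The law and the bases may change with $N$. We write $e_j$ for the coordinate vectors, and pad subvectors $x_F$ with zeros when needed.

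**Assumption 1.** Given $S=1$, $A$ is independent of $\{X,Y(0),Y(1)\}$. If $S=0$, then $A=0$. Moreover, $1\in\operatorname{span}(p_\mu)\subseteq\operatorname{span}(p_b)$.

**Assumption 2.** For a fixed $c\ge1$, the eigenvalues of $\Sigma$ and $\Omega$ lie in $[1/c,c]$, $\max_jE\{(1+\epsilon^4)p_j^4\}\le c$, and $\|\theta_*\|_\infty\le c$.

The eigenvalue and moment conditions are Assumption S8 of Cheng et al. (2023) for the squared loss. The next statement is a version of their identification result.

**Theorem 1 (Identification).** Under Assumptions 1 and 2, $\theta_{*1}=\tau$. The sandwich variance of the RE-only ANCOVA estimator, on the $\sqrt N$ scale, is
$$V_{\rm RE}=\frac{E\{S(A-\rho)^2\epsilon^2\}}{\{\pi\rho(1-\rho)\}^2}=(\mathcal I^{-1})_{11}.$$

Borrowing therefore requires a restriction on $\theta_*$. Partition $\{2,\dots,K\}$ into a fixed number of blocks $B_1,\dots,B_G$. The basic choice has one block for $\beta$ and one for $\delta$. The analyst specifies integers $k$ and $s_1,\dots,s_G\ge0$, and a level $\lambda$ with $\lambda\{N/\log(3k)\}^{1/2}\to\infty$. All of these may depend on $N$.

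**Assumption 3.** There is an unknown set $J\ni1$, with $|J|+\sum_gs_g\le k$, such that:

- $|\theta_{*j}|\ge\lambda$ for every $j\in J\setminus\{1\}$;
- at most $s_g$ coefficients in $B_g\setminus J$ are nonzero.

The budget $s_g$ counts coefficients whose size has no lower bound. Taking $J=\{1\}$ imposes no signal condition at all. Taking every $s_g=0$ and $k=K$ covers the setting of Cheng et al. (2023) with inactive coefficients equal to zero. Their Assumption 5 also admits small nonzero inactive coefficients. Here those count towards the budgets, and Theorem 5 shows that they cannot be ignored in general.

Let $\mathcal P_N$ be the set of laws satisfying Assumptions 1–3. Call an estimator $\tilde\tau$ with variance estimate $\tilde V>0$ a **valid pair** if
$$\sqrt N(\tilde\tau-\tau)/\tilde V^{1/2}\to\mathcal N(0,1)$$
in distribution along every sequence of laws in $\mathcal P_N$. Its Wald intervals then have uniformly correct asymptotic coverage.

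For $F\ni1$, define
$$V(F)=\{(\mathcal I_{FF})^{-1}\}_{11},\qquad 
\bar V(M)=\max\{V(J\cup T):\ |T\cap B_g|\le Ms_g^2\text{ for all }g\}. \tag{1}$$
The quantity $V(F)$ is the optimal method-of-moments variance (Chamberlain, 1987) for an oracle that knows $\theta_*$ vanishes outside $F$. We will show that $\bar V$ is the efficiency bound.

## 3 A DOUBLE PENALTY BALANCING METHOD

### 3.1 Main Idea

Take a pilot estimate $\bar\theta$, and correct $\bar\theta_1$ by the average of $v^{\rm T}p(Y-p^{\rm T}\bar\theta)$ over fresh data. The result has variance about $v^{\rm T}\Omega v/N$ and bias $(e_1-\Sigma v)^{\rm T}(\bar\theta-\theta_*)$. Exact balance, $\Sigma v=e_1$, gives the RE-only variance. Approximate balance, as in Javanmard and Montanari (2014) and Athey, Imbens and Wager (2018), can give less.

Undetected coefficients in block $g$ should have total size about $s_g/\sqrt N$. An imbalance slightly below $1/s_g$ per coordinate is then harmless. These tolerances are dual to block-specific $\ell_1$ penalties, one for $\beta$ and one for $\delta$. The imbalance vector has bounded Euclidean norm, so only order $s_g^2$ constraints can bind. This explains (1).

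The usual selection threshold would inflate the undetected mass by a factor $(\log K)^{1/2}$. We instead screen on a separate subsample, as in Wasserman and Roeder (2009), with a threshold barely above the noise level. Many null coordinates may pass. Each passes with vanishing probability, however, so balancing them has no first-order cost.

Let $\ell=\log(NK)$, suppose $k\ell=o(N^{1/4})$, and fix any sequence $M_N\to\infty$. Choose $L\to\infty$ so slowly that
$$L^5\le M_N,\qquad 2L\{\log(3k)/N\}^{1/2}\le\lambda,\qquad L^7k^2\ell^2/\sqrt N\to0. \tag{2}$$
Set
$$N_0=\lceil N/L\rceil,\quad \kappa=(N_0/\ell)^{1/2},\quad \omega=L(\ell/N)^{1/2},\quad R=L^3k\sqrt\ell,\quad \nu_0=L/R .$$
For $j\in B_g$, set $\nu_j=1/(L^2s_g)$, with the conventions $1/0=\infty$ and $\infty\cdot0=0$.

Split the data into three folds of size $N_0$ and a fourth fold containing the rest. Let $\hat E_i$ denote the average over fold $i$. To handle heavy tails we use clipping, $[x]_t=\max\{-t,\min(x,t)\}$, as in Fan, Wang and Zhu (2021).

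**Step 1 (pilot).** Put $\hat\Sigma_{jl}=\hat E_1[p_jp_l]_\kappa$, $\theta^{(0)}=0$, $D_1=k$ and $D_2=1$. For $i=1,2$, compute the Dantzig selector (Candès and Tao, 2007)
$$\theta^{(i)}\in\arg\min\{\|\theta\|_1:\ \|u^{(i)}-\hat\Sigma(\theta-\theta^{(i-1)})\|_\infty\le D_i\omega\},$$
where $u^{(i)}_j=\hat E_i[p_j(Y-p^{\rm T}\theta^{(i-1)})]_{D_i\kappa}$. Write $\hat\theta=\theta^{(2)}$ and $\hat\epsilon=Y-p^{\rm T}\hat\theta$.

**Step 2 (screening).** Let $\hat m_j$ minimize $\|m\|_2$ subject to $\|m\|_1\le R$ and $\|e_j-\hat\Sigma m\|_\infty\le2\nu_0$. Put
$$\tilde\theta_j=\hat\theta_j+\hat E_3[\hat m_j^{\rm T}p\,\hat\epsilon]_\kappa,\qquad 
\hat T=\{1\}\cup\{j:|\tilde\theta_j|>L/\sqrt N\},\qquad \bar\theta=\hat\theta_{\hat T}.$$

**Step 3 (balancing).** Put $\hat\Omega=\hat E_3(\hat\xi\hat\xi^{\rm T})$, where $\hat\xi_j=[p_j\hat\epsilon]_{\sqrt\kappa}$. Let $\hat v$ minimize $v^{\rm T}\hat\Omega v$ subject to
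$$\|v\|_1\le R,\qquad |(e_1-\hat\Sigma v)_j|\le2\nu_0+\nu_j\mathbf 1(j\notin\hat T)\quad\text{for all }j. \tag{3}$$

**Step 4 (estimation).** The DPBE and its variance estimate are
$$\hat\tau=\bar\theta_1+\hat E_4\{\hat v^{\rm T}p\,(Y-p^{\rm T}\bar\theta)\},\qquad \hat V=\hat v^{\rm T}\hat\Omega\hat v .$$

All the programs are convex, so no favorable local solution has to be located. If a program is infeasible or $\hat V=0$, return $(\hat\tau,\hat V)=(0,1)$.

### 3.2 Theoretical Properties

Write $V_{\rm DPIE}=(\Sigma_{JJ}^{-1}\Omega_{JJ}\Sigma_{JJ}^{-1})_{11}$ for the oracle variance in Theorem 3 of Cheng et al. (2023).

**Theorem 2.** Suppose $k\ell=o(N^{1/4})$ and (2) holds. Along every sequence of laws in $\mathcal P_N$:

(a) $\sqrt N(\hat\tau-\tau)/\hat V^{1/2}\to\mathcal N(0,1)$.

(b) If $K\le k^2$, or if $\Omega=\sigma^2\Sigma$ for a scalar $\sigma^2$, then $\hat V\le\bar V(M_N)+o_p(1)$.

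(c) If the constant $1$ is a component of both bases, then $\hat V\le V_{\rm RE}+o_p(1)$. If every $s_g=0$, then $\hat V\le V_{\rm DPIE}+o_p(1)$.

When $K^5/N\to0$ one may take $k\asymp K$ with $k\ge K$, so part (b) needs no homoscedasticity in that regime. No part requires $\Sigma^{-1}$ to be sparse.

Assumption S1 describes a correctly specified, homoscedastic, sub-Gaussian model. Under it, we reach the usual sparsity range for debiased inference with an unknown design (Cai and Guo, 2017).

**Theorem 3.** Suppose $k\ell=o(N^{1/2})$, and restrict $\mathcal P_N$ to laws satisfying Assumption S1. For every $M_N\to\infty$, the modified DPBE of Section S2.3 is a valid pair and satisfies $\hat V\le\bar V(M_N)+o_p(1)$.

For the converse, let $P_0$ be a sequence of laws with conditionally Gaussian errors lying in the interior of $\mathcal P_N$, as specified in Assumption S2. Write $\tau_0$ for its ATE. Call a deterministic sequence $U_N$ **attainable** if some valid pair has $\tilde V\le U_N+o_p(1)$ under $P_0$.

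**Theorem 4 (Exact efficiency bound).** Suppose $k\ell=o(N^{1/4})$ and $P_0$ satisfies Assumption S2. Compute $\bar V$ under $P_0$.

(a) A sequence $U_N$ is attainable if and only if
$$\liminf_{N\to\infty}\{U_N-\bar V(M)\}\ge0\quad\text{for every fixed }M<\infty .$$

(b) Fix $x>0$ and any positive sequence $M_N'\to0$. Consider any test of $\tau=\tau_0-x/\sqrt N$ with asymptotic level $\alpha$ uniformly over $\mathcal P_N$. Its power at $P_0$ is at most
$$\Phi\{x/\bar V(M_N')^{1/2}-\Phi^{-1}(1-\alpha)\}+o(1),$$
where $\Phi$ is the standard normal distribution function.

Both statements also hold in the setting of Theorem 3 if $P_0$ additionally satisfies Assumption S1.

Part (b) shows that the scale $s_g^2$ is not an artifact of using Wald statistics. The reason is that a random perturbation with $s$ nonzero entries can imitate any root-$N$ perturbation with $o(s^2)$ nonzero entries, whatever the correlations among the basis functions.

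Apart from the first claim of Theorem 2(c), Theorems 2–4 use Assumption 1 only to identify $\theta_{*1}$ with $\tau$. They therefore give the efficiency bound for one coefficient of a general sparse linear regression, the problem studied by van de Geer (2019).

### 3.3 Comparison with the Oracle and the RE-only Estimator

Let $r^J=e_1-\mathcal I_{\cdot J}(\mathcal I_{JJ})^{-1}e_1$ be the imbalance left by the oracle. Let $\mathcal D(F)$ be the squared $L_2$ distance from the source indicator $S$ to $\operatorname{span}\{p_j:j\in F\setminus\{1\}\}$. Let $\mathcal D_M$ be the minimum of $\mathcal D(J\cup T)$ over the sets $T$ in (1).

**Theorem 5.** (a) Under Assumptions 1–3, $V(J)\le\bar V(M)\le V_{\rm RE}$ and $V(J)\le V_{\rm DPIE}$.

Under the conditions of Theorem 4, the following also hold.

(b) The oracle variance $V(J)$ is attainable if and only if, in each block $B_g$, the sum of the $s_g^2$ largest values of $(r^J_j)^2$ tends to zero.

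(c) If the error variance is a constant $\sigma^2$, then
$$V(F)=\frac{\sigma^2}{\pi\rho(1-\rho)+\rho^2\mathcal D(F)}. \tag{4}$$
In this case, $V_{\rm RE}-\eta$ is attainable for some fixed $\eta>0$ if and only if $\inf_M\liminf_N\mathcal D_M>0$.

Thus ECs help exactly when $S$ cannot be approximated by the terms in $J$ and order $s_g^2$ further terms from each block.

In particular, suppose both intercepts belong to $J$. Then $S=1-(1-S)$ gives $\mathcal D(J)=0$, and under homoscedasticity $V_{\rm DPIE}=V_{\rm RE}$. The strict inequality in Theorem 4 of Cheng et al. (2023) therefore needs an additional condition. Their argument excludes equality because $A$ is absent from the bias basis, but $A$ vanishes among the ECs.

## 4 ANALYTICAL EXAMPLES

In both examples $\pi=\rho=1/2$, the errors are standard normal, $d\to\infty$, and the conditions of Theorem 4 hold. Hence $V_{\rm RE}=8$.

### 4.1 Covariate Shift

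Let $p_\mu=p_b=(1,X^{\rm T})^{\rm T}$. Let $X\sim\mathcal N(0,I_d)$ in the RE and $X\sim\mathcal N(\mu,I_d)$ among the ECs, with $\mu_j=2/\sqrt d$. Suppose $J$ consists of the treatment and ANCOVA coefficients, and the bias intercept is zero. Give the bias slopes budget $s$ and all other coefficients budget zero.

For a set $T$ of bias slopes, $\mathcal D(J\cup T)$ is the minimum of
$$\tfrac12\{(1-t)^2+\|x\|_2^2\}+\tfrac12\{(t+\mu^{\rm T}y)^2+\|y\|_2^2\}$$
over $t,x,y$ with $x_j=y_j$ outside $T$. Apply Cauchy–Schwarz to the identity $1=(1-t)+(t+\mu^{\rm T}y)-\mu^{\rm T}y$. This gives
$$\mathcal D(J\cup T)=(4+\|\mu\|_2^2+\|\mu_T\|_2^2)^{-1}=(8+4|T|/d)^{-1}.$$

An oracle that knows the nonzero bias slopes has limiting variance $32/5$ whenever $s=o(d)$. A valid pair matches it if and only if $s=o(\sqrt d)$. For $s\ge\sqrt d$, the best attainable variance is $48/7$, which is still below $8$.

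### 4.2 No Signal Condition on Any Coefficient

Let $X_1,\dots,X_d$ be independent random signs, independent of $S$, with average $\bar X$. Take the bias basis $q_j=d^{-1/2}+X_j-\bar X$. It is bounded and orthonormal, and $d^{-1/2}\sum_jq_j=1$. Let $p_\mu$ contain the intercept. Take $J=\{1\}$, with budgets $s_1\ge1$ for $\beta$ and $s_2$ for $\delta$.

The planes $\operatorname{span}\{q_j,(1-S)q_j\}$ are mutually orthogonal. So if $F$ contains the ANCOVA intercept and $t$ bias terms, then
$$(1-t/d)/4\le\mathcal D(F)\le1/4.$$
For $s_2=o(\sqrt d)$, the bound is therefore $16/3$. This is the variance from pooling ECs known to be unbiased, and $d$ may far exceed $N$. For $s_2\ge\sqrt d$, the bound is $8$.

## 5 DISCUSSION

The minimum signal condition can be replaced by a count of the coefficients that may violate it, at the exact price (1). The budgets must be supplied by the analyst. By Theorem 4, the price is paid even at laws with no small nonzero coefficients, so it cannot be avoided by estimating them.

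Several questions remain open. We do not claim that the exponent $1/4$ is optimal under misspecification. For heteroscedastic errors with $K>k^2$, we prove validity and Theorem 2(c), but not attainment of (1). The lower bound is proved at laws whose working mean is correct; elsewhere, nonlinear covariate adjustment may give further gains. If $\bar V(M)$ varies over $0<M<\infty$ in the limit, Theorem 4(b) leaves room for tests that allow a nonvanishing bias. Finally, the tuning rules are asymptotic, and we have not studied finite-sample performance.

# SUPPLEMENTARY MATERIAL

Section S1 states the additional conditions for Theorems 3 and 4. Section S2 contains the proofs.

## S1 REGULARITY CONDITIONS

**Assumption S1.** We have $E(\epsilon\mid W)=0$, $E(\epsilon^2\mid W)=\sigma^2$ and $E\{\exp(\epsilon^2/c)\mid W\}\le2$. Also, $E\exp\{(x^{\rm T}p)^2/c\}\le2$ for every unit vector $x$.

**Assumption S2.** The law $P_0$ belongs to $\mathcal P_N$ and has $Y\mid W\sim\mathcal N\{p^{\rm T}\theta_*,\sigma^2(W)\}$, with $\sigma(W)>0$. In addition:

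1. Assumption 2 holds with $c/2$ in place of $c$.
2. Assumption 3 holds with $|\theta_{*j}|\ge2\lambda$ on $J\setminus\{1\}$, and with at most $s_g/2$ nonzero coefficients in $B_g\setminus J$.
3. Either $\sigma(W)$ is constant, or else $\sigma(W)\le c$, $\|p\|_\infty\le c$ and $K\le k^2$.

## S2 PROOFS

Constants $C$ do not depend on $N$, and inequalities are asserted for large $N$. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_{\rm F}$ the Frobenius norm, and $\|\cdot\|_{\max}$ the largest absolute entry.

The eigenvalues of $\mathcal I$ lie in $[c^{-3},c^3]$, and
$$V(F)=\max_{\operatorname{supp}h\subseteq F}(2h_1-h^{\rm T}\mathcal Ih)=\max_{h\ne0,\ \operatorname{supp}h\subseteq F}\frac{h_1^2}{h^{\rm T}\mathcal Ih}. \tag{S1}$$
Minkowski's inequality gives
$$E(x^{\rm T}p)^4\le c\|x\|_1^4,\qquad E(x^{\rm T}p\,\epsilon)^4\le c\|x\|_1^4. \tag{S2}$$

### S2.1 Proof for Theorem 1

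The functions $SA=A$ and $Sp_\mu=p_\mu-(1-S)p_\mu$ lie in the span of $p$, so they are orthogonal to $\epsilon$. These are the normal equations of the RE-only ANCOVA. Its population residual is therefore $\epsilon$.

The function $S(A-\rho)$ also lies in the span of $p$. By randomization it is orthogonal to all functions of $(S,X)$, so $E\{S(A-\rho)p\}=\pi\rho(1-\rho)e_1$. Hence
$$p^{\rm T}\Sigma^{-1}e_1=\frac{S(A-\rho)}{\pi\rho(1-\rho)}. \tag{S3}$$
Multiplying by $Y$ and taking expectations gives $\theta_{*1}=\tau$. Multiplying by $\epsilon$ gives the influence function of the RE-only ANCOVA. Its second moment is $(\Sigma^{-1}\Omega\Sigma^{-1})_{11}=(\mathcal I^{-1})_{11}$. ∎

### S2.2 Proof for Theorem 2

Condition (2) implies
$$R^2\omega\sqrt\ell\to0,\qquad R\omega\le\nu_0,\qquad \nu_0k\omega=\frac1{L\sqrt N},\qquad \sqrt L\le\kappa\omega\le2\sqrt L. \tag{S4}$$
In particular, $R^4/N$, $Rk\omega$ and $\sqrt Lk^2\omega$ all tend to zero.

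Call $v$ *balanced* if $r=e_1-\Sigma v$ satisfies $r_J=0$ and $|r_j|\le\nu_j$ for $j\notin J$. Write $\|x\|_\Sigma^2=x^{\rm T}\Sigma x$.

**Lemma S1.** (i) There is a balanced $v$ with $v^{\rm T}\Omega v\le\bar V(M_N)$.

(ii) For every $x$ there is an $x^\sharp$ with
$$\|\Sigma(x-x^\sharp)\|_\infty\le\nu_0,\qquad \|x^\sharp\|_\Sigma\le\|x\|_\Sigma,\qquad \|x^\sharp\|_1\le R\|x\|_\Sigma^2/L .$$

*Proof.* (i) Let $h$ maximize $2h_1-h^{\rm T}\mathcal Ih-2\sum_{j\notin J}\nu_j|h_j|$. Put $r=e_1-\mathcal Ih$ and $T=\operatorname{supp}(h)\setminus J$. The optimality conditions give $r_J=0$, $|r_j|\le\nu_j$ outside $J$, and $r_j=\nu_j\operatorname{sgn}(h_j)$ on $T$.

Thus $r^{\rm T}h\ge0$, that is, $h^{\rm T}\mathcal Ih\le h_1$. By (S1), $h^{\rm T}\mathcal Ih\le V(J\cup T)\le C$. It follows that $\|r\|_2\le C$, and hence
$$|T\cap B_g|\le CL^4s_g^2\le M_Ns_g^2 .$$
The vector $v=\Omega^{-1}\Sigma h$ is balanced and has $v^{\rm T}\Omega v=h^{\rm T}\mathcal Ih$.

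(ii) Let $x^\sharp$ minimize $\frac12\|y-x\|_\Sigma^2+\nu_0\|y\|_1$ over $y$. The optimality conditions give the first bound, and also
$$\nu_0\|x^\sharp\|_1=(x^\sharp)^{\rm T}\Sigma(x-x^\sharp)\le\|x^\sharp\|_\Sigma(\|x\|_\Sigma-\|x^\sharp\|_\Sigma).$$
This implies the other two bounds. ∎

**Clipped averages.** If $Ef^2\le C$, then $|E[f]_\kappa-Ef|\le C/\kappa$. Bernstein's inequality gives, for $i\le3$,
$$P\{\sqrt{N_0}\,|\hat E_i[f]_\kappa-E[f]_\kappa|\ge y\}\le2\exp\{-y\min(y,\sqrt\ell)/C\}. \tag{S5}$$
Take $y$ to be a large multiple of $\sqrt\ell$. With probability tending to one, any $K^2$ such clipped averages are then simultaneously within $C/\kappa=o(\omega)$ of their unclipped means. In particular, $\|\hat\Sigma-\Sigma\|_{\max}\le C/\kappa$. We apply this fact conditionally on earlier folds and work on the resulting events.

**The pilot.** Suppose $\|\theta^{(i-1)}-\theta_*\|_1\le cD_i$, as holds for $i=1$. By (S2), $p_j(Y-p^{\rm T}\theta^{(i-1)})/D_i$ has bounded second moment. Therefore
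$$\|u^{(i)}-\hat\Sigma(\theta_*-\theta^{(i-1)})\|_\infty\le CD_i/\kappa,$$
and $\theta_*$ is feasible.

The difference $x=\theta^{(i)}-\theta_*$ thus satisfies $\|x\|_1\le2\sqrt k\|x\|_2$ and $\|\hat\Sigma x\|_\infty\le2D_i\omega$. Consequently,
$$\frac{\|x\|_1^2}{4ck}\le x^{\rm T}\Sigma x\le2D_i\omega\|x\|_1+\omega\|x\|_1^2 .$$
Since $k\omega\to0$, we get $\|x\|_1\le CkD_i\omega$. For $i=1$ this tends to zero, so the argument applies to $i=2$. Hence $\Delta=\hat\theta-\theta_*$ satisfies
$$\|\Delta\|_1\le Ck\omega. \tag{S6}$$

**Screening.** Condition on folds 1 and 2. By Lemma S1(ii) and (S4), $(\Sigma^{-1}e_j)^\sharp$ is feasible in Step 2. Hence $\|\hat m_j\|_2\le C$ and $\|e_j-\Sigma\hat m_j\|_\infty\le3\nu_0$. Without clipping, the bias of $\tilde\theta_j$ would be $(e_j-\Sigma\hat m_j)^{\rm T}\Delta$, which is at most $C/(L\sqrt N)$ in absolute value.

To control clipping, write $\hat m_j^{\rm T}p\hat\epsilon=f_1-f_2$, where $f_1=\hat m_j^{\rm T}p\epsilon$ and $f_2=(\hat m_j^{\rm T}p)(p^{\rm T}\Delta)$. By (S2) and Cauchy–Schwarz,
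$$Ef_1^2\le C,\qquad E|f_1|^3\le CR^2,\qquad Ef_2^2\le C(Rk\omega)^2 .$$
The clipping bias is at most $4E|f_1|^3/\kappa^2+2Ef_2^2/\kappa$. Multiplied by $\sqrt{N_0}=\kappa\sqrt\ell$, this is at most $CR^2\omega\sqrt\ell\to0$. So (S5) gives, for all $j$ and all $y\ge2$,
$$P(\sqrt{N_0}\,|\tilde\theta_j-\theta_{*j}|\ge y)\le2\exp\{-y\min(y,\sqrt\ell)/C\}. \tag{S7}$$

We deduce three facts:
$$\max_{j\ne1:\,\theta_{*j}=0}P(j\in\hat T)\to0,\qquad 
\max_j|\theta_{*j}|P(j\notin\hat T)\le\frac{CL}{\sqrt N},\qquad 
P(J\subseteq\hat T)\to1. \tag{S8}$$

- For the first, take $y=\sqrt L$ in (S7).
- The second is immediate if $|\theta_{*j}|\le2L/\sqrt N$. Otherwise, missing $j$ requires an error of at least $|\theta_{*j}|/2$. Take $y=\sqrt{N_0}|\theta_{*j}|/2$ and use the boundedness of $y\exp(-y/C)$.
- For the third, (2) allows $y=\{L\log(3k)\}^{1/2}$ for every $j\in J\setminus\{1\}$. Since $\ell\ge\log(3k)$, the union bound is $2k(3k)^{-\sqrt L/C}\to0$.

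Let $\Gamma_g=\sum_{j\in B_g\setminus(J\cup\hat T)}|\theta_{*j}|$ and $\bar\Delta=\bar\theta-\theta_*$. Then (S6) and (S8) give
$$\Gamma_g=O_p(s_gL/\sqrt N),\qquad \|\bar\Delta\|_1=O_p(k\omega), \tag{S9}$$
and $\Gamma_g=0$ when $s_g=0$.

**The variance criterion.** We have $|\hat\xi_j|\le|p_j\epsilon|+\min(\sqrt\kappa,|p_jp^{\rm T}\Delta|)$. Therefore $E\hat\xi_j^4\le C+C\kappa k^2\omega^2\le C$. The products $\hat\xi_j\hat\xi_l$ are bounded by $\kappa$, so (S5) gives $\|\hat\Omega-E\hat\xi\hat\xi^{\rm T}\|_{\max}\le\omega$ with probability tending to one.

Also, $\{E(\hat\xi_j-p_j\epsilon)^2\}^{1/2}\le C(k\omega+\kappa^{-1/2})$. Consequently,
$$\sup_{\|v\|_1\le R}\big|(v^{\rm T}\hat\Omega v)^{1/2}-(v^{\rm T}\Omega v)^{1/2}\big|\le R\sqrt\omega+CR(k\omega+\kappa^{-1/2})\to0. \tag{S10}$$

**Feasibility and parts (b) and (c).** Let $v$ be deterministic and balanced, with $\|v\|_2\le C$. Put $r=e_1-\Sigma v$ and $w=\Sigma^{-1}r_{\hat T}$. Separating zero from nonzero coefficients and using (S8),
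$$E\|r_{\hat T}\|_2^2\le o(1)\|r\|_2^2+\sum_{g:s_g>0}s_g(L^2s_g)^{-2}\to0 .$$
Thus
$$\|w\|_2=o_p(1),\qquad e_1-\Sigma(v+w)=r_{\hat T^c}. \tag{S11}$$

By Lemma S1(ii) and $R\omega\le\nu_0$, the vector $(v+w)^\sharp$ satisfies (3) with probability tending to one. If $\|v\|_1\le R/2$, so does $v+w^\sharp$. Since $\Sigma^{-1}e_1$ is balanced, the program is feasible with probability tending to one.

Use the first candidate when $\Omega=\sigma^2\Sigma$, and the second when $\|v\|_1\le R/2$. In either case, (S10) yields
$$\hat V\le v^{\rm T}\Omega v+o_p(1).$$

For (b), take $v$ from Lemma S1(i). If $K\le k^2$, then $\|v\|_1\le Ck\le R/2$.

For the first claim of (c), take $v=\Sigma^{-1}e_1$, which has three nonzero entries by (S3). For the second, take $v=\Sigma_{JJ}^{-1}e_1$. It is balanced when every $s_g=0$, and $\|v\|_1\le c\sqrt k$.

**Part (a).** Put $\hat r=e_1-\Sigma\hat v$. Conditionally on the first three folds,
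$$\hat\tau-\tau=\hat E_4(\hat v^{\rm T}p\epsilon)+\hat r^{\rm T}\bar\Delta-(\hat E_4-E)\{(\hat v^{\rm T}p)(p^{\rm T}\bar\Delta)\}.$$
On the event $J\subseteq\hat T$, (3) and (S9) give
$$|\hat r^{\rm T}\bar\Delta|\le3\nu_0\|\bar\Delta\|_1+\sum_{g:s_g>0}\frac{\Gamma_g}{L^2s_g}=O_p\Big(\frac1{L\sqrt N}\Big).$$
By (S2), the last term of the decomposition is $O_p(Rk\omega/\sqrt N)=o_p(N^{-1/2})$.

Since $|\hat r_1|\le3\nu_0$, the conditional variance $\hat v^{\rm T}\Omega\hat v$ is bounded away from zero. The conditional fourth moment of $\hat v^{\rm T}p\epsilon$ is at most $cR^4=o(N)$. Fold 4 has size $N\{1-o(1)\}$. Lyapunov's theorem and (S10) complete the proof. ∎

### S2.3 Proof for Theorem 3

Replace the last condition in (2) by $L^2k\ell/\sqrt N\to0$. Then $k\omega\to0$ and $k\omega^2=o(N^{-1/2})$. Products of sub-Gaussian variables are subexponential. Bernstein's inequality therefore puts any $K^2$ unclipped fold averages of such products within $o(\omega)$ of their means, with probability tending to one.

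*Pilot.* Let $\hat\theta$ minimize $\|\theta\|_1$ subject to $\|\hat E_1p(Y-p^{\rm T}\theta)\|_\infty\le\omega$. The vector $\theta_*$ is feasible, and the argument for (S6) applies with the sample Gram matrix.

*Screening.* For each $j$, choose subject weights $\gamma_j$ on fold 3 to minimize $\hat E_3\gamma_j^2$ subject to $\|e_j-\hat E_3(\gamma_jp)\|_\infty\le\omega$. With probability tending to one, the weights $p^{\rm T}\Sigma^{-1}e_j$ are feasible for all $j$, and so $\max_j\hat E_3\gamma_j^2\le C$.

Put $\tilde\theta_j=\hat\theta_j+\hat E_3(\gamma_j\hat\epsilon)$. Then
$$|\tilde\theta_j-\theta_{*j}-\hat E_3(\gamma_j\epsilon)|\le Ck\omega^2 .$$
Given fold 1 and the values of $W$ in fold 3, $\sqrt{N_0}\hat E_3(\gamma_j\epsilon)$ is centered and sub-Gaussian with bounded parameter. Thus (S7) holds. Defining $\hat T$ and $\bar\theta$ as before, we obtain (S8), (S9) and (S11).

*Estimation.* On fold 4, choose weights $\gamma$ to minimize $\hat E_4\gamma^2$ subject to
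$$\hat E_4\gamma^4\le L,\qquad |\{e_1-\hat E_4(\gamma p)\}_j|\le\omega+\nu_j\mathbf 1(j\notin\hat T)\quad\text{for all }j.$$
Define
$$\hat\tau=\bar\theta_1+\hat E_4\{\gamma(Y-p^{\rm T}\bar\theta)\},\qquad \hat V=(\hat E_4\gamma^2)(\hat E_4\hat\epsilon^2).$$

Take $v$ from Lemma S1(i) and $w$ from (S11). The vector $v+w$ is independent of fold 4, so the weights $(v+w)^{\rm T}p$ are feasible with probability tending to one. Their mean square is $v^{\rm T}\Sigma v+o_p(1)$. Since $\hat E_4\hat\epsilon^2=\sigma^2+o_p(1)$, we get $\hat V\le\bar V(M_N)+o_p(1)$.

Finally, on the event $J\subseteq\hat T$,
$$|\hat\tau-\tau-\hat E_4(\gamma\epsilon)|\le\omega\|\bar\Delta\|_1+\sum_{g:s_g>0}\frac{\Gamma_g}{L^2s_g}=o_p(N^{-1/2}).$$
The constraint for $j=1$ gives $\hat E_4\gamma^2\ge(1-\omega)^2/\hat E_4p_1^2$. Also, $\hat E_4\gamma^4\le L=o(N)$. Lyapunov's theorem, applied conditionally on the earlier folds and the values of $W$ in fold 4, proves validity. ∎

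### S2.4 Proof for Theorem 4

Sparse mixtures are a standard tool for lower bounds (Ingster, Tsybakov and Verzelen, 2010). We need a version that keeps the exact leading constant for an arbitrary Gram matrix. The bilinear term below is handled as in sparse Hanson–Wright inequalities (Zhou, 2019).

**Lemma S2.** Let $Q$ be symmetric, and let $a>0$ satisfy $6a^2\|Q\|\le1$. Let $u$ be a vector with $|u_j|\le a$ on a set $T'$. For $j\in T'$, independently set $H_j=a\operatorname{sgn}(u_j)$ with probability $q_j=|u_j|/a$, and $H_j=0$ otherwise. Outside $T'$, set $H_j=u_j$. If $H'$ is an independent copy of $H$, then
$$E\exp(H^{\rm T}QH')\le\exp(u^{\rm T}Qu+49a^2\|Q\|^2\|u\|_2^2).$$

*Proof.* Write $H=u+\zeta$ and $H'=u+\zeta'$, so that $\zeta$ and $\zeta'$ are centered. Hoeffding's lemma gives
$$E\exp(3u^{\rm T}Q\zeta)\le\exp(9a^2\|Q\|^2\|u\|_2^2/8). \tag{S12}$$

To bound $E\exp(3\zeta^{\rm T}Q\zeta')$, use Jensen's inequality to subtract an independent copy from each of $\zeta$ and $\zeta'$. The resulting coordinates have the form $a\eta_j\varsigma_j$ and $a\eta_j'\varsigma_j'$. Here $\varsigma_j,\varsigma_j'$ are random signs, and $\eta_j,\eta_j'$ are Bernoulli variables with means at most $2q_j$, all independent. We set $q_j=0$ outside $T'$.

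Condition on $\eta$ and $\eta'$. The matrix $B=3a^2\operatorname{diag}(\eta)Q\operatorname{diag}(\eta')$ has $\|B\|\le1/2$. For a standard normal vector $Z$, two uses of $\cosh x\le\exp(x^2/2)$ give
$$E\exp(\varsigma^{\rm T}B\varsigma')\le E\exp(Z^{\rm T}B\varsigma')\le E\exp(\|B^{\rm T}Z\|_2^2/2)=\det(I-BB^{\rm T})^{-1/2}\le\exp(\|B\|_{\rm F}^2).$$

Now $\|B\|_{\rm F}^2=\sum_{j,l}b_{jl}\eta_j\eta_l'$, where $b_{jl}=9a^4Q_{jl}^2$ has row and column sums at most $1/4$. For $0\le y\le1$, we have $E\exp(y\eta_j)\le\exp(4q_jy)$. Apply this first to $\eta_j$ with $y=\sum_lb_{jl}\eta_l'$, and then to $\eta_l'$ with $y=4\sum_jq_jb_{jl}$. We obtain
$$E\exp(3\zeta^{\rm T}Q\zeta')\le\exp\Big(144a^2\sum_{j,l}Q_{jl}^2|u_ju_l|\Big)\le\exp(144a^2\|Q\|^2\|u\|_2^2), \tag{S13}$$
where the last step uses $2|u_ju_l|\le u_j^2+u_l^2$.

Expand $H^{\rm T}QH'$ and apply Hölder's inequality with three equal exponents to its three random terms. The bounds (S12) and (S13) give the claim. ∎

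**Sufficiency in (a).** If the stated condition holds, a diagonal argument gives $M_N\to\infty$ with $\bar V(M_N)\le U_N+o(1)$. Apply Theorem 2 or Theorem 3.

**Local alternatives.** Put $z=\sigma(W)\Sigma\Omega^{-1}p$, so that $E(zz^{\rm T})=\mathcal I$. Obtain $P_h$ from $P_0$ by adding $\sigma(W)z^{\rm T}h/\sqrt N$ to the conditional mean of $Y$. The law of $W$ is unchanged. Since $E\{\sigma(W)pz^{\rm T}\}=\Sigma$, the projection coefficient becomes $\theta_*+h/\sqrt N$. The ATE becomes $\tau_0+h_1/\sqrt N$.

Call $h$ *admissible* if $\|h\|_\infty\le C$ and $h$ has at most $\lceil s_g/2\rceil$ nonzero entries in each $B_g\setminus J$. We check that $P_h\in\mathcal P_N$ for admissible $h$.

Assumption 3 holds by the slack in Assumption S2 and because $\lambda\sqrt N\to\infty$. If $\sigma$ is constant, the law of $(p,\epsilon)$ is unchanged. Otherwise, the residual changes by $\{\sigma(W)z-p\}^{\rm T}h/\sqrt N$, which is uniformly $O(k^{3/2}/\sqrt N)=o(1)$. Assumption 2 therefore holds in both cases. Assumption S1 is preserved when it is imposed.

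Let $F=J\cup T$, with $T\cap J=\emptyset$, attain $\bar V(M)$ in part (a) or $\bar V(M_N')$ in part (b). Then $|F|=O(k^2)$. Put $h=(\mathcal I_{FF})^{-1}e_1$, so that
$$h_1=h^{\rm T}\mathcal Ih=V(F),\qquad \|h\|_2\le C.$$

The matrix $Q=N^{-1}\sum_iz_{iF}z_{iF}^{\rm T}$ satisfies $\|Q-\mathcal I_{FF}\|=o_p(1)$. Indeed,
$$E\|Q-\mathcal I_{FF}\|_{\rm F}^2\le E\|z_F\|_2^4/N=O(k^4/N).$$
In the setting of Theorem 3, use instead that the sample second moment matrix of sub-Gaussian vectors of dimension $o(N)$ is consistent in operator norm (Vershynin, 2012, Remark 5.40). Choose events $\mathcal E_N$, depending only on $W_1,\dots,W_N$, whose probability tends to one and on which $\|Q-\mathcal I_{FF}\|\to0$ uniformly.

For $x$ supported on $F$, let $\Lambda_x$ be the sample likelihood ratio of $P_x$ to $P_0$. Gaussian integration gives
$$E_0(\Lambda_x\Lambda_{x'}\mid W_1,\dots,W_N)=\exp(x^{\rm T}Qx'). \tag{S14}$$
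Given a bounded $u$ supported on $F$ and a small $a$, draw $H$ as in Lemma S2. Let $\bar E$ denote expectation under the mixture of sample laws with likelihood ratio $\bar\Lambda=E_H\Lambda_H$. Apply Cauchy–Schwarz on $\mathcal E_N$, together with (S14) and Lemma S2. For uniformly bounded statistics $\psi$, this gives
$$|\bar E\psi-E_0\psi|\le(E_0\psi^2)^{1/2}\{\exp(u^{\rm T}\mathcal Iu+Ca^2\|u\|_2^2)-1\}^{1/2}+o(1). \tag{S15}$$

**Necessity in (a).** Suppose $U_N$ is attained by a valid pair but the condition fails for some $M$. Along a subsequence, there are then constants $0<U<V$ with $V(F)\to V$ and $P_0(\tilde V>U)\to0$.

Fix a small $a$. Take $u=th$ and $T'=T$, where $t>0$ is fixed and sufficiently small relative to $a$ and $M$. For a block with $s_g\ge1$, the expected number of nonzero $H_j$ in $T\cap B_g$ is
$$\mu_g=t\|h_{T\cap B_g}\|_1/a\le Ct\sqrt M\,s_g/a .$$
Put $n_g=\lceil s_g/2\rceil+1\ge2$. The probability of at least $n_g$ such entries is at most
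$$\mu_g^{n_g}/n_g!\le(3\mu_g/n_g)^{n_g}\le CMt^2/a^2 .$$
Blocks with $s_g=0$ do not meet $T$. Hence $H$ is admissible except with probability $CMt^2/a^2$.

Let $Z_N=\sqrt N(\tilde\tau-\tau_0)/\tilde V^{1/2}$. Under every $P_H$, $Z_N$ is the correctly centered Wald statistic plus $th_1/\tilde V^{1/2}$. By (S15), the event $\tilde V>U$ has vanishing probability under the mixture. Validity holds uniformly over admissible $H$, and clipping is monotone. So for fixed $y>0$ and a standard normal $Z$,
$$\liminf_N\bar E[Z_N]_y\ge E[Z+tV/\sqrt U]_y-CyMt^2/a^2 .$$

Under $P_0$, the mean of $[Z_N]_y$ tends to zero, and its limiting second moment is at most one. Thus (S15) gives
$$E[Z+tV/\sqrt U]_y-CyMt^2/a^2\le\big(\exp\{t^2(V+Ca^2)\}-1\big)^{1/2}.$$
Divide by $t$ and let $t\downarrow0$ to obtain
$$P(|Z|\le y)\,V/\sqrt U\le(V+Ca^2)^{1/2}.$$
Letting $a\downarrow0$ and $y\to\infty$ gives $V\le U$, a contradiction.

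**Part (b).** Take $u=-xh/h_1$, $a=(M_N')^{1/4}$ and $T'=\{j\in T:|u_j|\le a\}$. The expected number of nonzero $H_j$ in $T\cap B_g$ is at most $\|u_{T\cap B_g}\|_1/a\le Cas_g$. By Markov's inequality, $H$ is admissible with probability tending to one. Since $H_1=-x$, the test has asymptotic level $\alpha$ under the mixture.

Jensen's inequality gives $E\exp(H^{\rm T}Qu)\ge\exp(u^{\rm T}Qu)$. Hence, on $\mathcal E_N$, (S14) and Lemma S2 imply
$$E_0\{(\bar\Lambda-\Lambda_u)^2\mid W_1,\dots,W_N\}\le\exp(u^{\rm T}Qu)\{\exp(Ca^2)-1\}\to0 .$$
The total variation distance between the mixture and the sample law under $P_u$ therefore tends to zero. So the test also has asymptotic level $\alpha$ under $P_u$.

Given the design, the log likelihood ratio between $P_0$ and $P_u$ is normal under either law. Its mean is $\pm u^{\rm T}Qu/2$, and its variance is $u^{\rm T}Qu=x^2/V(F)+o_p(1)$. The Neyman–Pearson lemma gives the stated bound. ∎

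### S2.5 Proof for Theorem 5

(a) By (S1), $V(F)$ increases with $F$. By Theorem 1, it equals $V_{\rm RE}$ when $F=\{1,\dots,K\}$.

For the last inequality, take $v=\Sigma_{JJ}^{-1}e_1$ and $h^J=(\mathcal I_{JJ})^{-1}e_1$. Cauchy–Schwarz gives
$$V(J)=(h^J)^{\rm T}\Sigma v\le\{V(J)\,v^{\rm T}\Omega v\}^{1/2},$$
and $v^{\rm T}\Omega v=V_{\rm DPIE}$.

(b) For $F=J\cup T$, substitute $h=h^J+x$ in (S1) and maximize over $x$ supported on $F$. This gives
$$V(F)-V(J)=(r^J_F)^{\rm T}(\mathcal I_{FF})^{-1}r^J_F .$$
Since $r^J$ vanishes on $J$, the right side lies between $c^{-3}\|r^J_T\|_2^2$ and $c^3\|r^J_T\|_2^2$. The sum of the $\lfloor Ms_g^2\rfloor$ largest squares in a block is at most $\lceil M\rceil$ times the sum of the $s_g^2$ largest. The claim now follows from Theorem 4(a).

(c) Here $\mathcal I=\Sigma/\sigma^2$. So $\sigma^2/V(F)$ is the squared distance from $A$ to $\operatorname{span}\{p_j:j\in F\setminus\{1\}\}$.

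Write $A=S(A-\rho)+\rho S$. The first term has second moment $\pi\rho(1-\rho)$ and is orthogonal to all functions of $(S,X)$. This proves (4).

By (S3), $\pi\rho(1-\rho)=1/(\Sigma^{-1})_{11}\ge1/c$. Hence $V_{\rm RE}-\bar V(M)$ lies between $\mathcal D_M/C$ and $C\mathcal D_M$, with $C$ independent of $M$. Theorem 4(a) completes the proof. ∎
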